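# Fundamental limits of digital damping for negative imaginary systems: a martingale approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid elements are used in the digital control of negative imaginary (NI) systems in the hope of outperforming linear controllers. We determine how much damping can be guaranteed, in the sense of a dissipation inequality valid for all sampled NI plants with a given DC gain bound. A damping specification can be met by a causal controller if and only if it obeys an energy bound along all martingales. For linear controllers, martingales are replaced by processes with orthogonal increments. We then merge any $N$ step-advanced NI controllers with a common gain bound into one explicit controller with the same bound. It guarantees a fraction $1/((2+o(1))\ln N)$ of the damping of each. This is asymptotically optimal, including the constant, while linear controllers are in general limited to order $1/N$. We also show that the largest factor by which a scalar hybrid integrator-gain system exceeds the linear limits has order $\ln^2(k_h/\omega_h)$, when $k_h/\omega_h\geq4$.

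## I. INTRODUCTION

A hybrid integrator-gain system (HIGS) alternates between integral and proportional action so that its input and output remain in a sector [1]. Its purpose is to escape the performance restrictions of linear feedback, and it is known to avoid certain overshoot limitations [2].

Negative imaginary (NI) systems [3] are a natural class of plants for such elements. They model flexible structures with colocated force inputs and position outputs, and a bound on their DC gain suffices for robust stabilization. The dissipation inequality that they inherit under zero-order hold (ZOH) sampling was identified in [4], together with a matching class of step-advanced negative imaginary (SANI) controllers. Shi and Petersen [5] proved that the discrete-time HIGS is SANI and that, suitably tuned, it stabilizes linear NI plants. Multivariable and trimodal versions are analyzed and tested in [6], and a linear alternative is given in [7].

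However, these theorems concern stability. They do not say how much damping a digital controller can guarantee, or how much of it requires nonlinearity. It is known that sampling limits the impedance that a linear controller can passively render [8]. It is also known that nonlinear controllers do not improve the optimal $H_\infty$ performance of a linear plant [9]. Neither result describes the guarantees available to nonlinear NI controllers.

In this paper, a damping specification is a lower bound on the energy that must be supplied to produce each output motion. It must hold for every plant in the NI class, and it need not be quadratic. Our results are as follows.

1. We characterize the specifications that can be met by arbitrary causal controllers, and those that can be met by linear controllers (Theorem 1).
2. A scalar HIGS with gain $k_h$ and integrator frequency $0<\omega_h\leq k_h/4$ exceeds the linear limits by a factor of order $\ln^2(k_h/\omega_h)$, and by no more (Theorem 2).
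3. Any $N$ SANI controllers with a common gain bound can be merged at the cost of a factor $(\sqrt{2\ln N}+\sqrt3)^2$ in damping. A parallel connection costs a factor $N$. The leading term $2\ln N$ cannot be improved (Theorems 3 and 4).
4. In the scalar case, one finite-dimensional controller comes within a factor $O(\ln Q)$ of all linear time-invariant (LTI) SANI controllers with forgetting time $Q$, whatever their order. This is optimal in order, and linear controllers lose a factor of order at least $Q$ (Theorem 5).

When its components have a finite forgetting time, the merged controller exponentially stabilizes all minimal linear NI plants satisfying the strict DC gain condition (Theorem 6). Controllers start at rest throughout. The lower bounds concern guarantees over the whole plant class, and do not limit a design for one known plant.

The starting observation is that the supply rate in [4] is a discrete stochastic integral. The duality between martingale inequalities and pathwise inequalities is known. It goes back to Burkholder, is developed in [10], [11], and is used for online learning in [12]. Theorem 1 adapts it to NI control and to restricted classes of controllers. The logarithm in Theorem 3 is related to Nemirovski's inequality [13], [14]. Our construction uses exponential weights (see [15]), since the norm-based argument in [13] gives $2e\ln N$ rather than $2\ln N$. The Gaussian lower bound follows [13, Example 1.2]. Theorem 2 uses the dyadic decomposition and the logarithmic pulses of Rademacher–Menshov theory [16].

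Section II introduces the plants, controllers and specifications. Section III states and proves the main results. Section IV gives an example, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $A^\top$ is the transpose of $A$, and $\lambda_{max}$ is the largest eigenvalue. Inequalities between symmetric matrices are in the semidefinite sense. $\mathbb E$ denotes expectation and $\imath=\sqrt{-1}$. The symbols $c,c'$ denote positive absolute constants, which may change between occurrences.

## II. PRELIMINARIES

### A. Discrete-time NI systems

Consider the plant

$$x_{k+1}=f(x_k,u_k+w_k),\qquad y_k=h(x_k),\tag{1}$$

with state $x_k\in\mathbb R^n$. The control $u_k$, disturbance $w_k$ and output $y_k$ lie in $\mathbb R^p$.

**Definition 1** ([4], [5]). The system (1) is NI if there is a positive definite function $V$ such that, for all states and inputs,

$$V(x_{k+1})-V(x_k)\leq(u_k+w_k)^\top(y_{k+1}-y_k).\tag{2}$$

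Fix $\kappa>0$. Let $\mathcal P_\kappa$ be the class of NI plants, each taken with a storage function satisfying $V(x)\geq\frac\kappa2\|h(x)\|^2$.

**Lemma 1** ([4]). *Let $f(x,u)=Ax+Bu$, $h(x)=Cx$ and $\det(I-A)\neq0$. Then (2) holds with $V=\frac12x^\top Px$, $P>0$, if and only if $A^\top PA\leq P$ and $C=B^\top(I-A)^{-\top}P$.*

We call such a system a *linear NI plant*. Its DC gain is $G(1)=CP^{-1}C^\top$. By the Schur complement theorem, it belongs to $\mathcal P_\kappa$ exactly when $\kappa\lambda_{max}(G(1))\leq1$. If this inequality is strict, then $P-\kappa C^\top C>0$.

### B. Guaranteed damping

A *motion* is a finite sequence $y=(y_0,\dots,y_T)$ in $\mathbb R^p$, of any length. A *controller* is a map $\mu$ from motions to $\mathbb R^p$, applied as $u_k=\mu(y_0,\dots,y_k)$. We set $y_{-1}=u_{-1}=0$ and write

$$d_k=y_k-y_{k-1},\qquad v_k=\kappa y_k-u_k.$$

**Definition 2.** A *damping specification* is a nonnegative function $J$ on motions. A controller *guarantees* $J$ if the closed loop satisfies

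$$J(y_0,\dots,y_T)\leq V(x_0)+\sum_{k=1}^Tw_{k-1}^\top d_k\tag{3}$$

for every plant in $\mathcal P_\kappa$ and all $x_0$, $w$ and $T$.

The right side of (3) is the initial energy plus the work done by the disturbance. For $w=0$, (3) is a guaranteed cost bound. For $J=\epsilon\sum\|d_k\|^2$, it is a summed form of output strictness [4] for the closed loop. If $J$ is a squared norm of the increments and $x_0=0$, it bounds that norm by the dual norm of the disturbance.

Define the *energy absorbed* by a controller along a motion as

$$D_T=\frac\kappa2\|y_T\|^2-\sum_{k=1}^Tu_{k-1}^\top d_k=\sum_{k=0}^T\Big(v_{k-1}^\top d_k+\frac\kappa2\|d_k\|^2\Big).\tag{4}$$

We write $D$ for the resulting function on motions.

**Lemma 2.** *The following are equivalent:*

*(a) the controller guarantees $J$;*

*(b) inequality (3) holds for all minimal linear NI plants with $\kappa\lambda_{max}(G(1))<1$;*

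*(c) $D\geq J$ on all motions.*

*Proof.* Summing (2) and using $V(x_T)\geq\frac\kappa2\|y_T\|^2$ shows that $D_T$ is at most the right side of (3). Thus (c) implies (a), which implies (b).

Assume (b). For $\kappa'>\kappa$, consider

$$x_{k+1}=-x_k+\tfrac2{\kappa'}(u_k+w_k),\qquad y_k=x_k.$$

This plant is minimal, has $G(1)=I/\kappa'$, and satisfies (2) with equality for $V=\frac{\kappa'}2\|x\|^2$. Every motion is produced by some $x_0$ and $w$. The right side of (3) then equals $D_T+\frac{\kappa'-\kappa}2\|y_T\|^2$. Letting $\kappa'\downarrow\kappa$ gives (c). ∎

**Definition 3.** Let $0<r\leq1$. A controller is *$r$-admissible* if the sequence

$$q_k=r^2q_{k-1}+v_{k-1}^\top d_k+\frac\kappa2\|d_k\|^2,\qquad q_{-1}=0,\tag{5}$$

is nonnegative along every motion. For $r<1$, we call $Q=1/(1-r)$ the *forgetting time*.

For such a controller, minimizing $q_{k+1}$ over $d_{k+1}$ and summing (5) give, respectively,

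$$\|v_k\|^2\leq2\kappa r^2q_k,\qquad D_T=q_T+(1-r^2)\sum_{k<T}q_k.\tag{6}$$

By induction, an $r$-admissible controller is also $r'$-admissible for $r\leq r'\leq1$. Summation by parts gives

$$D_T-\frac{\|v_T\|^2}{2\kappa}=\sum_{k=0}^Ty_k^\top(u_k-u_{k-1})-\frac{\|u_T\|^2}{2\kappa}.$$

Hence a controller is $1$-admissible exactly when the right side is always nonnegative. This is the summed SANI inequality, with the storage function used for the HIGS in [5]. It is what we mean by a *SANI controller with gain bound $\kappa$*.

### C. Linear controllers and hybrid integrator-gain systems

A controller is *linear* if it is linear on the motions of each length, so time variation is allowed. In this subsection, let $p=1$. A linear controller can be written as $v_{k-1}=\kappa\sum_{j<k}K_{kj}d_j$. Completing $K$ to a symmetric matrix with unit diagonal gives

$$D_T=\frac\kappa2\,d^\top Kd.\tag{7}$$

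LTI controllers correspond to $K_{kj}=a_{|k-j|}$, where $a_0=1$.

An example is the *resonator*

$$s_k=re^{\imath\theta}s_{k-1}+d_k,\qquad u_k=\kappa y_k-\kappa\operatorname{Re}(re^{\imath\theta}s_k),\qquad s_{-1}=0.\tag{8}$$

For $r<1$, this is a positive position feedback filter with poles $re^{\pm\imath\theta}$ and DC gain $\kappa$. It has $a_m=r^m\cos m\theta$ and $q_k=\frac\kappa2|s_k|^2$, so it is $r$-admissible. We denote its absorbed energy by $D^\theta$. By (6), $D_T^\theta\geq\frac\kappa2|s_T|^2$.

The HIGS of [5], with $k_h=\kappa$ and $\omega_h>0$, computes $z_k=u_{k-1}+\omega_hy_k$ and sets

$$\mathcal H:\quad u_k=\begin{cases}z_k,&\text{if }z_ky_k\geq z_k^2/\kappa,\\ \kappa y_k,&\text{otherwise.}\end{cases}\tag{9}$$

**Lemma 3.** *Let $r=\kappa/(\kappa+\omega_h)$. Along every motion, the HIGS satisfies*

$$v_k=\alpha_k(v_{k-1}+\kappa d_k)\quad\text{for some }\alpha_k\in[0,r].\tag{10}$$

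*It is $r$-admissible, and $D_k-v_k^2/(2\kappa)$ is nondecreasing.*

*Proof.* Note that $v_{k-1}+\kappa d_k=\kappa y_k-u_{k-1}$. In the gain mode, take $\alpha_k=0$. In the integrator mode, $u_k=\sigma y_k$ with $\sigma\in[0,\kappa]$. Then $v_k=(\kappa-\sigma)y_k$ and $\kappa y_k-u_{k-1}=(\kappa-\sigma+\omega_h)y_k$, which proves (10). Consequently,

$$v_{k-1}d_k+\frac\kappa2d_k^2\geq\frac{r^{-2}v_k^2-v_{k-1}^2}{2\kappa}.$$

This gives the monotonicity and, by induction, $2\kappa r^2q_k\geq v_k^2$. ∎

## III. MAIN RESULTS

### A. The specifications that can be guaranteed

A *random motion* is a finitely supported probability distribution on motions. Its final time $\tau$ may be random, and we set $d_k=0$ for $k>\tau$. It is *neutral* for a set $\mathcal C$ of controllers if each of them does zero work on average:

$$\mathbb E\sum_{k=1}^\tau\mu(y_0,\dots,y_{k-1})^\top d_k=0\quad\text{for all }\mu\in\mathcal C.$$

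**Theorem 1.** *Let $\mathcal C$ be a linear space of controllers that is closed in the topology of pointwise convergence. Some controller in $\mathcal C$ guarantees the specification $J$ if and only if*

$$\mathbb E\,J(y)\leq\frac\kappa2\,\mathbb E\|y_\tau\|^2\tag{11}$$

*for every random motion that is neutral for $\mathcal C$. In particular:*

*(a) some controller guarantees $J$ if and only if (11) holds for all finitely valued martingales and bounded stopping times $\tau$;*

*(b) some linear controller guarantees $J$ if and only if (11) holds for all random motions with $\mathbb E[d_kd_j^\top]=0$ for $j<k$.*

*Proof.* Along a neutral random motion, every controller in $\mathcal C$ has $\mathbb ED=\frac\kappa2\mathbb E\|y_\tau\|^2$. Necessity follows from Lemma 2.

Conversely, assume (11), and let $S$ be a finite set of motions. As $\mu$ ranges over $\mathcal C$, the functions $y\mapsto\sum_ku_{k-1}^\top d_k$ form a subspace $\mathcal U\subseteq\mathbb R^S$. Put $b(y)=\frac\kappa2\|y_T\|^2-J(y)$. Suppose that no $g\in\mathcal U$ satisfies $g\leq b$. Farkas' lemma then gives a vector $\pi\geq0$, orthogonal to $\mathcal U$, with $\pi^\top b<0$. After normalization, $\pi$ is a neutral random motion violating (11). Hence some $\mu_S\in\mathcal C$ has $D\geq J$ on $S$.

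Now fix a motion $y$. Suppose $S$ contains each extension of each prefix $(y_0,\dots,y_k)$, $k\leq T$, by one increment equal to plus or minus a coordinate vector. Since $J\geq0$, (4) shows that each entry of $v_k$ has modulus at most $D_k+\kappa/2$. Also, $D_k$ depends only on $y$ and $v_0,\dots,v_{k-1}$. By induction, $\mu_S(y)$ is bounded independently of such $S$.

Thus the net $(\mu_S)$, ordered by inclusion, is eventually bounded at every motion. By Tychonoff's theorem, applied to extended real values, a subnet converges pointwise to a finite limit $\mu$. This limit belongs to $\mathcal C$. Each inequality $D(y)\geq J(y)$ involves finitely many controller values, so it holds for $\mu$. Lemma 2 proves sufficiency.

The spaces in (a) and (b) are closed. For (a), test neutrality with controllers supported on one motion. This shows that the next increment has mean zero, given the history and the decision to continue. Hence the neutral random motions are exactly the stopped martingales. For (b), test with controllers whose only nonzero output is $u_{k-1}=Md_j$, where $j<k$ and $M$ is any matrix. On a finite horizon, these span the linear controllers. ∎

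Theorem 1 asserts neither regularity nor finite memory of the controller. Explicit controllers are constructed in Section III-C.

**Remark 1.** Among SANI controllers with gain bound $\kappa$, dropping the disturbance from Definition 2 gains at most a factor of four. Suppose such a controller ensures $J\leq V(x_0)$ on $\mathcal P_\kappa$ when $w=0$. Given a motion, take $\mathcal E>\max_kD_k$ and orthonormal vectors $e_0,\dots,e_T$. Put $x_k=(y_k,\sqrt{\mathcal E-D_k}\,e_k)$ and $h(y,e)=y$. Define $f(x_k,u_k)=x_{k+1}$ for $k<T$, and $f(x,u)=x$ elsewhere. This discontinuous plant lies in $\mathcal P_\kappa$, with $V(y,e)=\frac\kappa2\|y\|^2+\|e\|^2$ and $V(x_0)=\mathcal E$. Hence $J\leq\max_kD_k$. Since $\sqrt{D_k}$ is convex in $d_k$, it is a submartingale along any martingale. Doob's inequality gives (11) for $J/4$.

The next two corollaries show that the benefit of nonlinearity can be zero or unbounded, depending on the specification.

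**Corollary 1.** *Let $p=1$ and let $g=(g_0,g_1,\dots)$ be a real impulse response. The specification $J=\frac\kappa2\sum_{k=0}^T(g*d)_k^2$ can be guaranteed if and only if $\sum g_k^2\leq1$. In that case, an LTI controller guarantees it.*

*Proof.* Applying (11) to constant motions gives necessity. For sufficiency, take $a_m=\sum_lg_lg_{l+m}$ for $m\geq1$. With $d$ extended by zero, (7) gives $D=\frac\kappa2\|g*d\|^2+\frac\kappa2(1-\|g\|^2)\|d\|^2\geq J$. ∎

To measure ringing, let $\|y\|_\nu$ be the maximum of $(\sum_i|y_{k_{i+1}}-y_{k_i}|^\nu)^{1/\nu}$ over increasing sequences in $\{-1,\dots,T\}$. A motion has at most $(\|y\|_\nu/\delta)^\nu$ successive swings of size $\delta$ or more.

**Corollary 2.** *Let $p=1$. For each $\nu>2$, some controller guarantees a positive multiple of $\|y\|_\nu^2$. No controller does so for $\nu=2$. No linear controller guarantees a positive multiple even of $\max_ky_k^2$.*

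*Proof.* Lépingle's inequality [17] states that $\mathbb E\|y\|_\nu^2\leq C_\nu\mathbb Ey_T^2$ for martingales when $\nu>2$, with $C_\nu$ independent of $T$. For the simple random walk, $\|y\|_2^2/(2T\ln\ln T)\to1$ almost surely [18]. The first two claims follow from Theorem 1 and Fatou's lemma. Menshov's theorem [16] provides orthonormal $d_0,\dots,d_T$ with $\mathbb E\max_ky_k^2\geq cT\ln^2T$. For these, (7) gives $\mathbb ED=\frac\kappa2(T+1)$, which proves the last claim. ∎

### B. The advantage of a HIGS over linear controllers

By Lemma 2, the strongest specification guaranteed by the HIGS is its absorbed energy $D^{\mathcal H}$. Let $\Lambda$ be the infimum of the numbers $L>0$ for which some linear controller guarantees $D^{\mathcal H}/L$. Thus $\Lambda$ is the largest factor by which a HIGS guarantee exceeds the linear limits.

**Theorem 2.** *For the scalar HIGS (9) with $R=\kappa/\omega_h\geq4$,*

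$$c\ln^2R\leq\Lambda\leq c'\ln^2R.$$

*The upper bound is achieved by an LTI controller.*

*Proof.* ***Upper bound.*** Fix a motion, extend $d$ by zero, and write $d(I)=\sum_{k\in I}d_k$. By (10), $D^{\mathcal H}$ has the form (7) with the motion-dependent matrix

$$K_{kj}=\alpha_j\cdots\alpha_{k-1},\qquad j<k.\tag{12}$$

Cut $\{0,\dots,T\}$ into blocks by cutting between $m$ and $m+1$ with probability $1-\alpha_m$, independently for each $m$. Then (12) is the probability that $j$ and $k$ share a block. Hence

$$D^{\mathcal H}=\frac\kappa2\,\mathbb E\sum_{\text{blocks }I}d(I)^2.$$

Put $r=R/(R+1)$, $\beta_j=r^{(2^j-1)/2}$ and $\beta=\sum_{j\geq0}\beta_j$. Let $\mathcal I_j$ be the set of intervals of length $2^j$ in an arbitrarily shifted dyadic grid. Each block is a disjoint union of dyadic intervals, with at most two of each length. The Cauchy–Schwarz inequality gives

$$d(I)^2\leq2\beta\sum_j\beta_j^{-1}\sum_{I'\in\mathcal I_j,\ I'\subseteq I}d(I')^2.$$

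An interval of length $2^j$ lies within a block with probability at most $\beta_j^2$. Therefore

$$D^{\mathcal H}\leq\kappa\beta\sum_{j:\,2^j\leq T+1}\beta_j\sum_{I'\in\mathcal I_j}d(I')^2.$$

Average over the shifts of the grid modulo a power of two exceeding $T$. The inner sum becomes $\sum_{k,l}(1-2^{-j}|k-l|)_+d_kd_l$, which is nonnegative for every $j$. Thus $D^{\mathcal H}\leq2\beta^2D$, where $D$ belongs to the LTI controller with

$$a_m=\beta^{-1}\sum_{j\geq0}\beta_j(1-2^{-j}m)_+.$$

This controller does not depend on the motion. Since $r\leq e^{-1/(R+1)}$, we have $\beta\leq\log_2R+c$.

***Lower bound.*** Suppose a linear controller has $D\geq D^{\mathcal H}/L$. Its matrix $K$ is then positive semidefinite with unit diagonal. Hence

$$\mathbb E[dd^\top]\leq\operatorname{diag}(\sigma_k^2)\quad\Longrightarrow\quad\mathbb ED\leq\frac\kappa2\sum_k\sigma_k^2.\tag{13}$$

Let $n=\lfloor R/4\rfloor$, and define the pulse

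$$g_i=\sum_{j=|i|+1}^n\frac1{j-1/2},\qquad Y=g_0\geq\ln(2n+1).$$

Its increments are $g_i-g_{i-1}=-1/(i-\frac12)$ for $1-n\leq i\leq n$, and zero otherwise. Their Fourier transform has modulus

$$2\,\Big|\sum_{j=1}^n\frac{\sin((j-1/2)\theta)}{j-1/2}\Big|\leq c_0.$$

Here $c_0$ is an absolute constant, because the partial sums of $\sum\sin(jx)/j$ are uniformly bounded.

Put $\ell=\lceil R\rceil+3n$ and $T=(M+1)\ell-n$. Consider the random motion

$$y_k=Y+\sum_{m=1}^M\epsilon_mg_{k-m\ell-t_m}.$$

The $\epsilon_m$ are uniform signs, the $t_m$ are uniform on $\{0,\dots,n-1\}$, and all are independent.

We have $d_0=Y$. The increments of the pulses lie in the disjoint windows $m\ell-n<k<m\ell+2n$ and have mean zero. Thus $\mathbb E[dd^\top]$ is block diagonal. By Parseval's identity, the block for each window is at most $(c_0^2/n)I$. Inequality (13) gives

$$\mathbb ED\leq\frac\kappa2(Y^2+3c_0^2M).\tag{14}$$

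Since $y_k\geq0$, the HIGS obeys $u_k=\min\{u_{k-1}+\omega_hy_k,\kappa y_k\}\geq0$. Each time $m\ell-n$, for $1\leq m\leq M+1$, ends a run of at least $\lceil R\rceil$ samples equal to $Y$. Hence $v=0$ at these times. At the bottom of a downward pulse, $y=u=v=0$.

During the $n$ steps after such a bottom, $y$ rises monotonically to $Y$ and $u\leq n\omega_hY\leq\kappa Y/4$. By (4), $D^{\mathcal H}$ increases by at least $\kappa Y^2/4$ between the bottom of pulse $m$ and time $(m+1)\ell-n$. The monotonicity in Lemma 3 now gives $\mathbb ED^{\mathcal H}\geq M\kappa Y^2/8$. Comparing with (14) and letting $M\to\infty$ yields $L\geq Y^2/(12c_0^2)\geq c\ln^2R$. ∎

### C. Optimal merging of SANI controllers

Suppose that $N\geq2$ controllers are given, each designed for a different specification. Denote their signals by $u^i,v^i,q^i$ and their absorbed energies by $D^i$. The parallel connection $u=\frac1N\sum u^i$ keeps the gain bound, but its absorbed energy is only $\frac1N\sum D^i$. We now reduce the loss from $N$ to a logarithm. Set

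$$\delta=\sqrt{\tfrac32\ln N},\qquad\lambda=\ln N+\delta,\qquad L_N=2\lambda+\frac{3\lambda}\delta=\big(\sqrt{2\ln N}+\sqrt3\big)^2.$$

For $\mathbf q=(q^1,\dots,q^N)\in[0,\infty)^N$, define

$$\Psi(\mathbf q,t)=\lambda t+t\sum_{i=1}^Ne^{q^i/t-\lambda-1},\qquad\Phi(\mathbf q)=\inf_{t>0}\Psi(\mathbf q,t).$$

If $\mathbf q\neq0$, then $\partial_t^2\Psi>0$, and $\Psi\to\infty$ as $t\to0$ or $t\to\infty$. So there is a unique minimizer $t(\mathbf q)$, which is smooth by the implicit function theorem. Put

$$\psi_i(\mathbf q)=e^{q^i/t(\mathbf q)-\lambda-1}=\partial_i\Phi(\mathbf q),\qquad\psi_i(0)=0.$$

The functions $\Phi$ and $\psi_i$ are positively homogeneous of degrees one and zero, respectively. The inequality $e^{z-1}\geq z$ gives $\Phi(\mathbf q)\geq\max_iq^i$.

**Lemma 4.** *Suppose $\|v^i\|^2\leq2\kappa q^i$ for all $i$. For $d\in\mathbb R^p$, let $q_+^i=q^i+(v^i)^\top d+\frac\kappa2\|d\|^2$. Then*

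$$\Phi(\mathbf q_+)\leq\Phi(\mathbf q)+\sum_i\psi_i(\mathbf q)(v^i)^\top d+L_N\frac\kappa2\|d\|^2.$$

*Proof.* At any nonzero point of $[0,\infty)^N$, write $z_i=q^i/t(\mathbf q)$ and $S=\sum\psi_i$. The equation $\partial_t\Psi=0$ reads

$$\sum_iz_i\psi_i=\lambda+S.\tag{15}$$

Since $z_i-1=\lambda+\ln\psi_i$, convexity of $x\ln x$ gives

$$\lambda=\lambda S+\sum_i\psi_i\ln\psi_i\geq S(\delta+\ln S).$$

Thus $S\leq1$ or $S\leq\lambda/\delta$. In either case, $S\leq\lambda/\delta$.

Assume $d\neq0$ and put $\gamma=\kappa\|d\|^2$. Define

$$q^i(s)=q^i+s(v^i)^\top d+\tfrac\gamma2s^2,\qquad\phi(s)=\Phi(\mathbf q(s)).$$

The quantity $(\dot q^i)^2-2\gamma q^i$ is independent of $s$, and is nonpositive by hypothesis. In particular, $q^i(s)\geq0$.

***Case 1.*** Suppose $\mathbf q(s)$ never vanishes. Fix $s$ and freeze $t=t(\mathbf q(s))$. The smooth function $\Psi(\mathbf q(\cdot),t)$ lies above $\phi$ and touches it at $s$. Hence, by (15),

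$$\phi''(s)\leq\sum_i\psi_i\Big(\gamma+\frac{(\dot q^i)^2}t\Big)\leq\gamma\sum_i\psi_i(1+2z_i)=\gamma(2\lambda+3S)\leq\gamma L_N.$$

***Case 2.*** Suppose $\mathbf q(s_0)=0$. Then $q^i(s)=\frac\gamma2(s-s_0)^2$ for every $i$, so $\phi$ is a multiple of $(s-s_0)^2$. The calculation in Case 1 applies for $s\neq s_0$. Thus $\phi''\leq\gamma L_N$ everywhere.

In both cases, $\phi'(0)=\sum_i\psi_i(\mathbf q)(v^i)^\top d$. Taylor's theorem on $[0,1]$ completes the proof. ∎

The *merged controller* runs all $N$ components and their recursions (5) on the measured output, and applies

$$u_k=\kappa y_k-\frac1{L_N}\sum_{i=1}^N\psi_i(\mathbf q_k)\,(\kappa y_k-u_k^i).\tag{16}$$

Computing the weights requires one scalar convex minimization per sample.

**Theorem 3.** *Let $0<r\leq1$, and suppose the $N\geq2$ components are $r$-admissible. They may be nonlinear, time-varying and multivariable. Then (16) is $r$-admissible and guarantees $\max_iD^i/L_N$.*

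*Proof.* By (6), Lemma 4 applies at the point $r^2\mathbf q_{k-1}$, with the vectors $v_{k-1}^i$ and the increment $d_k$. Homogeneity and (16) give

$$\Phi(\mathbf q_k)\leq r^2\Phi(\mathbf q_{k-1})+L_N\Big(v_{k-1}^\top d_k+\frac\kappa2\|d_k\|^2\Big).$$

Let $q_k$ be the sequence (5) of the merged controller. By induction,

$$L_Nq_k\geq\Phi(\mathbf q_k)\geq\max_iq_k^i\geq0.\tag{17}$$

This proves $r$-admissibility. The second formula in (6) gives $L_ND\geq D^i$ for every $i$, and Lemma 2 applies. ∎

The next result shows that the constant $2$ in $L_N\sim2\ln N$ is optimal, even for stable second-order components. Let $\Gamma_N=\mathbb E\max_{i\leq N}Z_i^2$, where the $Z_i$ are independent standard Gaussian variables. Recall that $\Gamma_N\sim2\ln N$ [13].

**Theorem 4.** *Let $p=1$, let $N$ be a power of two, and let $\epsilon>0$. There are $N$ resonators (8), with a common $r<1$, such that any controller guaranteeing $\max_iD^i/L$ has $L\geq(1-\epsilon)\Gamma_N$. If the controller is linear, then $L\geq(1-\epsilon)N$.*

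*Proof.* Let $M$ be even. Given signs $\sigma_j=(-1)^{b_j}$ with $b_j\in\{0,1\}$, $1\leq j\leq n$, put $\theta=\pi\sum_jb_jM^{-j}$. Then

$$e^{\imath\theta M^j}=\sigma_je^{\imath\eta_j},\qquad0\leq\eta_j\leq\frac\pi{M-1}.\tag{18}$$

Take $n=N$ and a Hadamard matrix $H$ of order $N$. Choose $\theta_i$ in this way for the signs in row $i$. Let $\widetilde H_{ij}=(re^{\imath\theta_i})^{M^j}$. Taking $M$ large and then $r$ close to one makes $\widetilde H$ arbitrarily close to $H$.

Let $T=M^N$. Consider motions with increments $\xi_j$ at the times $T-M^j$, and zero increments otherwise. By (8),

$$D^i_T\geq\frac\kappa2\big|(\widetilde H\xi)_i\big|^2.$$

If the motion is neutral for the class of controllers considered, Theorem 1 gives

$$L\geq\frac{\mathbb E\max_i|(\widetilde H\xi)_i|^2}{\mathbb E\|\xi\|^2}.\tag{19}$$

This ratio is continuous in $\widetilde H$ and in nonzero $\xi\in L^2$.

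For general controllers, take independent, symmetric, finitely valued $\xi_j$ that approximate standard Gaussian variables in $L^2$. The motion is a martingale. Since $H/\sqrt N$ is orthogonal, the ratio in (19) can be made arbitrarily close to $\Gamma_N$.

For linear controllers, let $\xi$ be a uniformly chosen row of $H$. Then $\mathbb E[\xi\xi^\top]=I$ and $\max_i|(H\xi)_i|=N$. The ratio can be made arbitrarily close to $N$. ∎

For other values of $N$, rounding down to a power of two gives lower bounds $(2-o(1))\ln N$ and $cN$, respectively.

### D. One controller in place of all LTI designs

Let $p=1$ and $r<1$. Let $J_r$ be the pointwise supremum of the absorbed energies of all $r$-admissible LTI controllers. Thus $J_r$ represents the best such design, of any order, chosen after the motion is known.

**Theorem 5.** *Let $Q=1/(1-r)\geq8$ and $N=\lceil2Q\rceil$. The controller (16), formed from the resonators with $\theta_i=(i-\frac12)\pi/N$, guarantees $J_r/(3L_N)$. Conversely, any controller guaranteeing $J_r/L$ has $L\geq c\ln Q$. If it is linear, then $L\geq cQ$.*

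*Proof.* ***Upper bound.*** For an LTI controller, solving (5) gives

$$q_T=\frac\kappa2\sum_{j,k}a_{|j-k|}r^{-|j-k|}\,(r^{T-j}d_j)(r^{T-k}d_k).$$

Thus $r$-admissibility means that $(a_{|m|}r^{-|m|})$ is a positive semidefinite sequence. By Herglotz's theorem, $a_m$ is the average of $r^m\cos m\theta$ under a probability measure on $[0,\pi]$. It follows that $J_r=\max_\theta D^\theta$.

Write $\widehat d(\phi)=\sum_kd_ke^{-\imath k\phi}$. Then

$$D^\theta=\frac\kappa{4\pi}\int_{-\pi}^\pi\Pi_r(\phi-\theta)|\widehat d(\phi)|^2\,d\phi,\qquad\Pi_r(\phi)=\frac{1-r^2}{1-2r\cos\phi+r^2}.$$

The Poisson kernel satisfies $|(\ln\Pi_r)'|\leq2r/(1-r^2)\leq Q$. Every $\theta\in[0,\pi]$ is within $\pi/(4Q)$ of some $\theta_i$. Hence $D^\theta\leq e^{\pi/4}D^{\theta_i}\leq3D^{\theta_i}$, and Theorem 3 applies.

***Lower bound for all controllers.*** Let $n=\lfloor\log_8Q\rfloor$ and $T=8^n$. Take independent uniform signs as the increments at the times $T-8^j$, $1\leq j\leq n$, and zero increments otherwise. For each realization, choose $\theta$ from (18) with $M=8$. Since $r^Q\geq1/4$, we have $\operatorname{Re}s_T\geq\frac n4\cos(\pi/7)$. Thus $J_r\geq c\kappa n^2$, while $\mathbb Ey_T^2=n$. Theorem 1 gives $L\geq cn$.

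***Lower bound for linear controllers.*** Let $n=T+1=\lfloor Q\rfloor$. Take $d_k=\sqrt2\cos(k\theta+\chi)$, with $\theta,\chi$ independent and uniform on $[0,2\pi)$. These increments are orthonormal, so (7) gives $\mathbb ED=\kappa n/2$. For the resonator with frequency $\theta$,

$$\mathbb E\big[s_Te^{-\imath(T\theta+\chi)}\big]=\frac1{\sqrt2}\sum_{k=0}^Tr^{T-k}\geq\frac n{4\sqrt2}.$$

Therefore $\mathbb EJ_r\geq\kappa n^2/64$ and $L\geq n/32$. ∎

Theorems 2 and 5 together show that a HIGS with $R\geq4$ can guarantee $J_r/L$ only if $L\geq cQ/\ln^2R$.

### E. Stability of the interconnection with a linear NI plant

**Theorem 6.** *Consider a minimal linear NI plant with $\kappa\lambda_{max}(G(1))<1$, and let $0<r<1$. There are constants $M>0$ and $\eta\in(0,1)$ such that every $r$-admissible controller gives*

$$\|x_k\|^2+q_k\leq M\Big(\eta^k\|x_0\|^2+\sum_{j<k}\eta^{k-1-j}\|w_j\|^2\Big).$$

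*In particular, this holds for (16) with $r$-admissible components.*

*Proof.* Let $P_\kappa=P-\kappa C^\top C>0$, $U(x)=\frac12x^\top P_\kappa x$ and $A_\kappa=A+\kappa BC$. The plant equation becomes $x_{k+1}=A_\kappa x_k+B(w_k-v_k)$. By (2),

$$U(x_{k+1})-U(x_k)\leq(w_k-v_k)^\top d_{k+1}-\frac\kappa2\|d_{k+1}\|^2.\tag{20}$$

Setting $w_k=v_k=0$ gives

$$A_\kappa^\top P_\kappa A_\kappa-P_\kappa\leq-\kappa(A_\kappa-I)^\top C^\top C(A_\kappa-I).$$

Suppose $A_\kappa\xi=z\xi$, with $|z|\geq1$ and $\xi\neq0$. The last inequality implies $(z-1)C\xi=0$. If $z=1$, then $C\xi=\kappa G(1)C\xi$, so again $C\xi=0$. Thus $C\xi=0$ and $A\xi=z\xi$, contradicting observability. Hence $A_\kappa$ is Schur stable.

Using (6), we can therefore choose a positive definite quadratic form $X$ and a constant $M_1$ such that

$$X(x_{k+1})-X(x_k)\leq-\|x_k\|^2+M_1(q_k+\|w_k\|^2).$$

Put $W_k=U(x_k)+q_k+\epsilon X(x_k)$, where $\epsilon M_1=(1-r^2)/2$. By (5) and (20),

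$$W_{k+1}-W_k\leq-\epsilon\|x_k\|^2-\frac{1-r^2}2q_k+w_k^\top d_{k+1}+\epsilon M_1\|w_k\|^2.$$

The norm $\|d_{k+1}\|$ is at most a constant times $\|x_k\|+\sqrt{q_k}+\|w_k\|$. Also, $W_k$ is bounded above and below by positive multiples of $\|x_k\|^2+q_k$. Young's inequality gives $W_{k+1}\leq\eta W_k+M_2\|w_k\|^2$ for some $\eta\in(0,1)$ and $M_2>0$. Iterate this inequality and use $q_0=\frac\kappa2\|Cx_0\|^2$. ∎

By (17), the same estimate, multiplied by $L_N$, bounds each $q_k^i$. For the controller of Theorem 5, all resonator states therefore decay exponentially when $w=0$.

## IV. EXAMPLE

Consider the sampled two-mass system of [5], whose DC gain is $G(1)=3/2$. Take $\kappa=0.6$, as in that paper. We use the controller of Theorem 5 with $r=0.999$ and $N=2000$, for which $L_N<31.8$. By Theorem 6, it stabilizes this plant and every other minimal scalar linear NI plant with $G(1)<5/3$.

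To compare guarantees, consider a sustained motion $d_k=\cos(k\phi+\chi)$ with $0<\phi<\pi$, and put

$$m(\phi)=\liminf_{T\to\infty}\frac{D_T}{\frac\kappa2\sum_{k\leq T}d_k^2}.$$

For an LTI controller with summable coefficients, $m(\phi)=1+2\sum_{j\geq1}a_j\cos j\phi$. Its mean over $(0,\pi)$ is one, so it cannot exceed one at every frequency. The HIGS used in [5] has $\omega_h=0.1$. By (12), its matrix satisfies $|K_{kj}|\leq(6/7)^{|k-j|}$, and hence $m(\phi)\leq13$.

For a resonator, $m(\phi)=\frac12[\Pi_r(\phi-\theta)+\Pi_r(\phi+\theta)]$. Each $\phi$ is within $\pi/4000$ of a resonator frequency. The merged controller therefore has

$$m(\phi)\geq\frac1{2L_N}\cdot\frac{1-r^2}{(1-r)^2+(\pi/4000)^2}>19\qquad\text{for every }\phi\in(0,\pi).$$

This is consistent with Corollary 1, because the bound applies to one tone at a time and the controller does not obey superposition. These figures are evaluations of the proved bounds on absorbed energy. They do not compare settling times for this particular plant.

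## V. CONCLUSION AND FUTURE WORK

We characterized the damping that digital control can guarantee, in the sense of (3), over the NI class $\mathcal P_\kappa$. Martingales give all the obstructions for causal controllers, and processes with orthogonal increments give all the obstructions for linear ones. A scalar HIGS exceeds the linear limits by a squared logarithm of its parameter ratio. The merged controller reduces the cost of combining $N$ SANI designs from $N$ to the asymptotically optimal $2\ln N$.

Several questions remain open. The controller of Theorem 5 has order proportional to $Q$, and a smaller realization would be useful. Measurement noise and actuator saturation have not been included. It would also be valuable to know how the limits change when only an induced gain, rather than (3), is required and the plants are restricted to be linear.
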